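# IDENTIFYING A DISTRIBUTION FROM A SINGLE EQUALITY OF INTERPOINT DISTANCE LAWS

Claude

*Autonomous unpublished manuscript*

> We ask for which distributions $G$ on $\mathbb R^k$ the single equality $\|\mathbf X_1-\mathbf Y_1\|=_{\mathscr L}\|\mathbf Y_2-\mathbf Y_1\|$, with $\mathbf Y_j\sim G$ and $\mathbf X_1\sim F$ independent and $F$ arbitrary, forces $F=G$. For every norm it does so for a Baire-generic $G$, even among rapidly decreasing smooth densities. Yet for $k\ge2$ and semialgebraic norms, such as the Euclidean and maximum norms, it fails for every absolutely continuous $G$ that is a semialgebraic image of finitely many independent normal, gamma or beta variables. For a log-concave density on a half-line, it holds exactly when the characteristic function is entire and has no pair of opposite zeros. We also give an explicit independent $\mathbf Z$ such that, for every norm, the law of $\|\mathbf X-\mathbf Z\|$ determines $F$ among distributions with a finite moment generating function near the origin.

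*AMS subject classification.* Primary 62H05; secondary 62E10.
*Key words and phrases.* Interpoint distances, characterization, identifiability, holonomic functions.

**1. Introduction.** Many procedures for comparing multivariate samples $\mathbf X\sim F$ and $\mathbf Y\sim G$ look only at distances between sample points [see, e.g., Montero-Manso and Vilar (2019)]. They rest on a theorem of Maa, Pearl and Bartoszyński (1996): under regularity conditions, the comparisons $h(\mathbf X_1,\mathbf X_2)$, $h(\mathbf Y_1,\mathbf Y_2)$ and $h(\mathbf X_1,\mathbf Y_1)$ share one law only if $F=G$. Betken, Marjanovic and Proksch (2025) widened the class of functions $h$ and made the theorem quantitative, again using all three laws. From a within-sample law alone, Boutin and Kemper (2004) recovered generic finite configurations, and Boutin, King and Walther (2021) recovered generic mixtures of normals with identity covariance, in both cases up to a rigid motion.

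When $G$ is a model that can be simulated, it is natural to discard $h(\mathbf X_1,\mathbf X_2)$, the only comparison that needs two experimental points. What remains is

$$h(\mathbf X_1,\mathbf Y_1)=_{\mathscr L}h(\mathbf Y_2,\mathbf Y_1).\tag{1}$$

Call $G$ *self-identifying* if $F=G$ is the only distribution satisfying (1). In their Remark 3, Maa, Pearl and Bartoszyński gave a two-point $G$ without this property. They also stated, without proof, that (1) suffices for the maximum norm under unspecified restrictions on the characteristic functions. We know of no study of which distributions are self-identifying.

For $k\ge2$ one might expect that no density is, since (1) imposes one function of one variable as a constraint on a function of $k$ variables. Section 2 shows that this expectation is right for many standard models and wrong for a generic one. It begins with the line and ends with an explicit reference distribution for two-sample comparisons. Section 3 describes two consequences for testing.

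**2. Main results.** Throughout, $\mathbf X_i\sim F$ and $\mathbf Y_j\sim G$ are independent vectors in $\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm. For finite signed measures, $D(\mu,\nu)$ is the image of $\mu\otimes\nu$ under $h$, and integrable functions are identified with measures. Thus (1) reads $D(F-G,G)=0$.

THEOREM 1. *Let $k=1$ and $h(x,y)=|x-y|$, and let $G$ be concentrated on $[0,\infty)$. If the characteristic function of $G$ extends to an entire function with no pair of zeros $z,-z$, then $G$ is self-identifying. If $G$ has a log-concave density, the converse also holds.*

PROOF. Write $M_\mu(z)=\int e^{zx}\mu(dx)$. Suppose that the condition and (1) hold. Since $|\mathbf X_1|\le|\mathbf X_1-\mathbf Y_1|+|\mathbf Y_1|$, the function $M_F$ is entire. Taking expectations of $\cosh(z\,\cdot)$ in (1) gives

$$M_F(z)M_G(-z)+M_F(-z)M_G(z)=2M_G(z)M_G(-z).$$

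Hence $R=M_F/M_G$ satisfies $R(z)+R(-z)=2$. A pole at $z$ would force a pole at $-z$, so $R$ is entire. On the real axis $0<R<2$. In particular, $M_F(-s)\le2$ for $s\ge0$, so $F$ is also concentrated on $[0,\infty)$.

It follows that $R$ is a quotient of bounded analytic functions in the left half-plane, and by the functional equation in the right half-plane too. By Krein's theorem [Rosenblum and Rovnyak (1994), Theorems 6.17 and 6.18], such an entire function has exponential type equal to the larger of the two numbers $\limsup_{s\to\infty}s^{-1}\log|R(\pm s)|$. So $R$ has type zero and is bounded on a line. By the Phragmén–Lindelöf principle it is constant, and $F=G$.

For the converse, let $g$ be the upper semicontinuous log-concave density, $m$ a mode, and $\check g(x)=g(-x)$. It is enough to find a nonzero integrable $\sigma\ge-g$ with $\sigma*\check g$ odd. Then $\int\sigma=0$, and the density $g+\sigma$ satisfies (1).

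If $M_G(\lambda)=\infty$ for some $\lambda>0$, then $g$ has unbounded support, on which the slope of $\log g$ is at least $-\lambda$. Thus $g(x-1)\le e^\lambda g(x)$, and we take $\sigma(x)=e^{-\lambda}\{g(x+1)-g(x-1)\}$.

Otherwise $M_G$ is entire and $M_G(\pm z_0)=0$ for some $z_0\ne0$. These two zeros give

$$\sigma_0(x):=\int_0^\infty\cosh(z_0v)\,g(x-v)\,dv=-\int_0^\infty\cosh(z_0v)\,g(x+v)\,dv .$$

For $x\le m$, use the first integral, in which $g(x-v)\le g(x)1_{\{v\le m\}}$. For $x\ge m$, use the second, in which $g(x+v)\le g(x)g(m+v)/g(m)$. In both cases $|\sigma_0|\le Cg$. The first integral also gives $M_{\sigma_0}(z)=-zM_G(z)/(z^2-z_0^2)$ for $\operatorname{Re}z<-|z_0|$, and hence for all $z$. So $M_{\sigma_0}(z)M_G(-z)$ is odd, and so is $\sigma_0*\check g$. Finally, $\operatorname{Re}\sigma_0>0$ just to the right of the left endpoint of the support. Take $\sigma=\operatorname{Re}\sigma_0/C$. □

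REMARK 1. The half-normal distribution is self-identifying, because $M_G(z)+M_G(-z)=2e^{z^2/2}$ never vanishes. The exponential and uniform distributions are not.

We turn to higher dimensions. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities, and a map is semialgebraic if its graph is. Compositions and preimages preserve this property, and a semialgebraic map is smooth off the zero set of some nonzero polynomial [Bochnak, Coste and Roy (1998)]. Call a probability density on $\mathbb R^d$ *elementary* if it has the form

$$w(v)=1_\Omega(v)\,e^{q(v)}\prod_{i=1}^l|p_i(v)|^{\lambda_i},$$

with $\Omega$ semialgebraic, $q$ a real polynomial, the $p_i$ nonzero real polynomials and the $\lambda_i$ real. Products of normal, gamma and beta densities are elementary. Call $G$ *algebraically generated* if it is the law of $\psi(\mathbf W)$, where $\mathbf W$ has an elementary density and $\psi$ is semialgebraic.

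Le, Bariletto, Rinaldo and Ho (2026) showed that a differential equation in the parameter of a kernel obstructs identifiability of a mixing measure, and found such equations for certain overparametrized exponential families. The next lemma supplies one in our setting. It belongs to the theory of holonomic functions [see Oaku (2013)]. We give a direct proof, using the dimension count of Bernstein (1972) and the elimination idea of Zeilberger (1990).

LEMMA 1. *Let $\mathbf W$ have an elementary density on $\mathbb R^d$, and let $H:\mathbb R^k\times\mathbb R^d\to\mathbb R^m$ be semialgebraic, with $m<k$. Then there is a nonzero linear differential operator $L$ on $\mathbb R^k$, with real polynomial coefficients, such that*

$$\int L\varphi(x)\,P\big(H(x,\mathbf W)\le t\big)\,dx=0\qquad\text{for all }t\in\mathbb R^m,\ \varphi\in C_c^\infty(\mathbb R^k).\tag{2}$$

PROOF. Put $n=k+d+m$ and $T=\{(x,v,t):v\in\Omega,\ H(x,v)\le t\}\subset\mathbb R^n$, and let $U=1_T\,w(v)$. Let $p$ be the product of the $p_i$ and of the nonzero polynomials in a description of $T$. Off $\{p=0\}$ the indicator $1_T$ is locally constant, so $p\,\partial_jU=a_jU$ there, with polynomials $a_j$. The function $U_s=|p|^sU$ then satisfies $p\,\partial_jU_s=(a_j+s\,\partial_jp)U_s$. By induction,

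$$\partial^\beta U_s=Q_{\beta,s}\,p^{-|\beta|}U_s,\qquad\deg Q_{\beta,s}\le c|\beta|,\tag{3}$$

where $Q_{\beta,s}$ is a polynomial and $c$ does not depend on $\beta$ or $s$. If $s>N+1+\sum|\lambda_i|$ and $|\beta|\le N$, the right side of (3) is locally $O(|p|^{1+\eta})$ for some $\eta>0$. Hence $U_s$, extended by zero, is of class $C^N$, and (3) holds in the sense of distributions on $\mathbb R^n$.

Let $\mathcal A_N$ be the real span of the operators $x^\alpha\partial_x^\beta\partial_v^\gamma$ with $|\alpha|+|\beta|+|\gamma|\le N$. Its dimension is of order $N^{2k+d}$. By (3), for $s$ as above and $A\in\mathcal A_N$, the function $AU_s$ is $p^{-N}U_s$ times a polynomial of degree at most $(c+1)N$. Such functions form a space of dimension $O(N^n)$, uniformly in $s$. Since $n<2k+d$, we may fix $N$ so that $A\mapsto AU_s$ is not injective for any large real $s$.

This map is not injective at $s=0$ either. Otherwise there would be a basis $A_i$ of $\mathcal A_N$ and test functions $\chi_j$ with $\det\langle A_iU_s,\chi_j\rangle\ne0$ at $s=0$. But this determinant is analytic for $\operatorname{Re}s>0$, continuous as $s\downarrow0$, and zero for large real $s$. Thus $AU=0$ for some $A\ne0$.

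Write $A=\sum_\gamma A_\gamma\partial_v^\gamma$, where the $A_\gamma$ involve only $x$, and choose $\gamma_0$ of least length with $A_{\gamma_0}\ne0$. Let $\omega\in C_c^\infty(\mathbb R^d)$ equal $v^{\gamma_0}$ near $0$. Testing $AU=0$ against $\varphi(x)\omega(\varepsilon v)\chi(t)$ gives

$$\sum_\gamma(-\varepsilon)^{|\gamma|}\int U\cdot A_\gamma^*\varphi(x)\,(\partial^\gamma\omega)(\varepsilon v)\,\chi(t)\,dx\,dv\,dt=0,$$

where $*$ denotes the adjoint. Divide by $\varepsilon^{|\gamma_0|}$ and let $\varepsilon\downarrow0$. Since $w$ is integrable, dominated convergence applies, and only the term $\gamma_0$ survives. This gives (2) with $L=A_{\gamma_0}^*$ for almost every $t$, and by right continuity for every $t$. □

THEOREM 2. *Let $k\ge2$, let $h$ be semialgebraic and let $G$ be algebraically generated. Then there is an operator $L\ne0$ as in Lemma 1 with $D(L\varphi,G)=0$ for all $\varphi\in C_c^\infty(\mathbb R^k)$. If $G$ also has a density $g$, it is not self-identifying. Indeed, (1) holds for an infinite-dimensional family of densities $g+\sigma$ with $\sigma\in C_c^\infty(\mathbb R^k)$ and $|\sigma|\le g$.*

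PROOF. The first assertion is Lemma 1 with $H(x,v)=h(x,\psi(v))$. Letting $t\to\infty$ in (2) also gives $\int L\varphi=0$.

Suppose that $G$ has a density. There is an open set $O$ with $P(\mathbf W\in O)=1$ on which $\psi$ is smooth and $w$ is continuous and positive. By Sard's theorem, $\psi$ has rank $k$ at some point of $O$, since otherwise $\psi(O)$ would be Lebesgue null. Near that point $\psi$ is a projection in suitable coordinates, so $g$ is bounded away from zero on some ball. Take $\sigma=L\varphi$ with $\varphi$ small and supported in this ball. Since $L$ has polynomial coefficients, every smaller ball supports some $\varphi$ with $L\varphi\ne0$, and disjoint balls give linearly independent solutions. □

REMARK 2. Theorem 2 covers the nondegenerate multivariate normal and $t$ distributions, the Dirichlet distributions, uniform distributions on polytopes, and finite mixtures of these. No symmetry of $G$ is needed. It covers the maximum norm and the $\ell_q$ norms with rational $q$. For $k\ge2$, the restrictions in Remark 3 of Maa, Pearl and Bartoszyński must therefore exclude arbitrarily small, smooth, compactly supported perturbations of each of these models. By Lemma 1, even the joint law of $h(\mathbf X_1,\mathbf Y_1),\dots,h(\mathbf X_1,\mathbf Y_{k-1})$ fails to identify them.

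The situation for a typical $G$ is the opposite. To show this we use distances from remote points. For $\theta\ne0$, let $\Gamma_\theta$ be the compact convex set of vectors $\xi$ of dual norm one with $\langle\xi,\theta\rangle=\|\theta\|$. The one-sided derivative of the norm at $\theta$ is

$$N_\theta(v)=\lim_{r\to\infty}\big(\|r\theta+v\|-\|r\theta\|\big)=\max_{\xi\in\Gamma_\theta}\langle\xi,v\rangle .$$

Let $\mathcal H$ be the family of functions $u(z)=N_\theta(b-z)-N_\theta(b)$, for $\theta\ne0$ and $b\in\mathbb R^k$. Each is 1-Lipschitz for $\|\cdot\|$ and vanishes at $0$. Each is also the locally uniform limit of $\|y-z\|-\|y\|$ along $y=r\theta+b$, $r\to\infty$. The passage from large balls to cones in part (b) below is in the spirit of Preiss and Tišer (1991).

LEMMA 2. (a) *If $x\ne0$ and $y\ne x$, some $u\in\mathcal H$ satisfies $u(x)\le-\|x\|/2$ and $u(y)\ne u(x)$.*

(b) *If $G$ has all exponential moments and $u(\mathbf X_1)=_{\mathscr L}u(\mathbf Y_1)$ for every $u\in\mathcal H$, then $F=G$.*

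PROOF. (a) Put $e=x-y$ and consider the convex function $\ell(s)=\|x+se\|$. For $b=x$ and $\theta=x+se\neq0$, with $s\ge0$, we have

$$-u(x)=N_\theta(\theta-se)=\ell(s)-s\ell'_-(s),\qquad u(y)-u(x)=N_\theta(e)=\ell'_+(s).$$

Let $s_0=\inf\{s\ge0:\ell'_+(s)\ne0\}$, which is finite. Then $\ell=\|x\|$ on $[0,s_0]$. If $\ell'_+(s_0)\ne0$, take $s=s_0$, which gives $u(x)=-\|x\|$. Otherwise $\ell'_+(s)>0$ for $s>s_0$, while $\ell'_-(s)\to0$ as $s\downarrow s_0$. Take $s$ slightly larger than $s_0$.

(b) Let $\xi$ have dual norm one, and choose $\theta$ with $\xi\in\Gamma_\theta$. Since $-\langle\xi,\mathbf X_1\rangle\le N_\theta(-\mathbf X_1)=_{\mathscr L}N_\theta(-\mathbf Y_1)$ and $\xi$ is arbitrary, $F$ has all exponential moments. So $M(\eta)=\int e^{\langle\eta,x\rangle}\sigma(dx)$, with $\sigma=F-G$, is finite and continuous.

Let $V$ be the span of $\Gamma_\theta$ and $\Pi$ the orthogonal projection onto $V$. Let $C$ be the set of $v\in V$ with $\langle\xi',v\rangle>0$ for all $\xi'\in\Gamma_\theta$. It is open in $V$ and contains $\Pi\theta$. For $b\in V$, the inequality $N_\theta(b-x)<0$ means $\Pi x-b\in C$, so this event has $\sigma$-measure zero.

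Let $\eta$ lie in the interior, relative to $V$, of the convex cone generated by $\Gamma_\theta$. Then $\langle\eta,v\rangle\ge c|v|$ on $C$ for some $c>0$, and Fubini's theorem gives

$$0=\int_Ve^{\langle\eta,b\rangle}\sigma\{x:\Pi x-b\in C\}\,db=M(\eta)\int_Ce^{-\langle\eta,v\rangle}\,dv .$$

By continuity, $M$ vanishes on the whole cone, and in particular on the ray through $\xi$. Hence $M\equiv0$ and $F=G$. □

THEOREM 3. *Let $k\ge1$ and $h(x,y)=\|x-y\|$, for any norm. The self-identifying distributions form a dense $G_\delta$ subset of each of the following complete metrizable spaces: all distributions, with weak convergence; all densities, with the $L^1$ metric; and all densities in the Schwartz space, with its usual topology.*

PROOF. Suppose that $G_i\to G$ weakly and that each pair $(F_i,G_i)$ satisfies (1). The $F_i$ are tight by the triangle inequality, and every limit point $F$ satisfies (1) with $G$. So the set of $G$ admitting a solution $F$ at Prokhorov distance at least $1/n$ from $G$ is weakly closed. This proves the $G_\delta$ property in all three spaces.

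Compactly supported members are dense in each space. It remains to approximate such a member $B_0$, carried by $\{\|z\|\le r_0\}$ with $r_0\ge1$, by self-identifying distributions.

Choose $u_1,u_2,\ldots\in\mathcal H$ so that every element of $\mathcal H$ is the locally uniform limit of a subsequence. Choose points $y_j$ successively so that $r_j=\|y_j\|\ge100r_{j-1}$ and

$$\big|\,\|y_j-z\|-r_j-u_j(z)\big|\le1/j\qquad\text{for }\|z\|\le j.\tag{4}$$

Put $A_j=\{x:r_j/2\le\|x\|\le2r_j\}$ and $E_j=\{x\in A_j:\|x-y_j\|\ge1/j\}$. By Lemma 2(a) and compactness, there are a finite set $\mathcal H_j\subset\mathcal H$ and a number $0<\delta_j\le1/j$ such that each $x\in E_j$ satisfies

$$u(x)<-2r_{j-1}\quad\text{and}\quad|u(x)-u(y_j)|>\delta_j\tag{5}$$

for some $u\in\mathcal H_j$. Let $B_j$ have a smooth density supported in $\{\|z-y_j\|\le\delta_j\}$, and put

$$G=\sum_{j\ge0}\pi_jB_j,\qquad G_{<j}=\sum_{i<j}\pi_iB_i,\qquad\tau_j=\sum_{i>j}\pi_i .$$

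Here the weights $\pi_j>0$ sum to one and decrease so fast that $|\mathcal H_j|\tau_j=o(\pi_j)$ and $\sum\pi_je^{jr_j}<\infty$. They may be chosen so that $\sum_{j\ge1}\pi_jB_j$ is arbitrarily small in the Schwartz space. Thus $G$ is as close to $B_0$ as we wish, and it has all exponential moments.

Let $F$ satisfy (1). Fix a continuous $\phi\ge0$ with compact support, and put $\phi_j(x,z)=\phi(\|x-z\|-r_j)$. By (4), for any fixed distribution $K$,

$$\int\phi_j(y,z)\,K(dz)=\int\phi(u_j)\,dK+o(1)\qquad\text{uniformly for }\|y-y_j\|\le1/j.\tag{6}$$

When $K=G$, we may replace $G$ by $G_{<j}$ on the left.

For large $j$, the function $\phi_j$ vanishes on the supports of $G_{<j}\otimes G_{<j}$ and $B_j\otimes B_j$. The components with index above $j$ contribute $O(\tau_j)=o(\pi_j)$ to any expectation of $\phi_j$. Therefore

$$E\phi_j(\mathbf Y_2,\mathbf Y_1)=2\pi_j\int\phi(u_j)\,dG+o(\pi_j),\qquad E\phi_j(\mathbf X_1,\mathbf Y_1)=\pi_j\int\phi(u_j)\,dF+I_j+o(\pi_j),$$

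where $I_j=\iint\phi_j(x,z)\,G_{<j}(dz)\,F(dx)\ge0$. So (1) yields

$$\int\phi(u_j)\,dF+I_j/\pi_j=2\int\phi(u_j)\,dG+o(1).\tag{7}$$

We use (7) twice. First, drop $I_j$ and pass to a subsequence along which $u_j\to u$. Since $\phi$ is arbitrary, we obtain

$$P\big(u(\mathbf X_1)\in J\big)\le2P\big(u(\mathbf Y_1)\in J\big)\qquad\text{for all }u\in\mathcal H\text{ and Borel sets }J.$$

For $u\in\mathcal H_j$, the first inequality of (5) fails on the support of $G_{<j}$, and the second fails on the support of $B_j$. The set defined by (5) thus has $G$-measure at most $\tau_j$, and hence $F$-measure at most $2\tau_j$. It follows that

$$F(E_j)\le2|\mathcal H_j|\tau_j=o(\pi_j).$$

Second, for large $j$ only points $x\in A_j$ contribute to $I_j$. Those in $E_j$ contribute $o(\pi_j)$, and (6) applies to the rest. With $c_j=F(A_j\setminus E_j)/\pi_j$, which does not depend on $\phi$, equation (7) becomes

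$$\int\phi(u_j)\,dF+c_j\Big\{\int\phi(u_j)\,dG+o(1)\Big\}=2\int\phi(u_j)\,dG+o(1).$$

Again let $u_j\to u$ along a subsequence. Taking one $\phi$ with $\int\phi(u)\,dG>0$ shows that $c_j$ has a finite limit $c$ along it. Then $\int\phi(u)\,dF=(2-c)\int\phi(u)\,dG$ for all $\phi$, and comparing total masses gives $c=1$. Hence $u(\mathbf X_1)=_{\mathscr L}u(\mathbf Y_1)$ for every $u\in\mathcal H$, and Lemma 2(b) gives $F=G$. □

REMARK 3. The everywhere positive Schwartz densities also form a dense $G_\delta$ set, so some self-identifying densities are smooth, positive and rapidly decreasing. Theorems 2 and 3 do not amount to a characterization. In particular, we do not know whether a log-concave density can be self-identifying when $k\ge2$.

In (1) the model is its own reference. One may instead compare both samples with an independent vector $\mathbf Z$ of one's choice. For $\alpha_1,\dots,\alpha_k>0$, put $\zeta_j(z)=z_j|z|^{-1-\alpha_j}$, and let $\mathbf Z$ have density

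$$\rho(z)=\frac{c\,|z|^{-k-1}}{2k-\zeta_1(z)-\dots-\zeta_k(z)}\,1_{\{|z|\ge1\}},\tag{8}$$

where $c$ is a normalizing constant. Whether this choice works depends on the arithmetic of the exponents.

THEOREM 4. *Let $h$ be continuous and nonnegative, vanish exactly on the diagonal, and satisfy $h(ax+b,ay+b)=|a|h(x,y)$ for $a\in\mathbb R$ and $b\in\mathbb R^k$.*

(a) *Suppose that $1,\alpha_1,\dots,\alpha_k$ are linearly independent over the rationals and that $F$ and $G$ have moments of all orders. If $h(\mathbf X_1,\mathbf Z)=_{\mathscr L}h(\mathbf Y_1,\mathbf Z)$, then $F$ and $G$ have the same mixed moments. Hence $F=G$ if either has a finite moment generating function near the origin.*

(b) *If $k\ge2$, $h$ is semialgebraic and all $\alpha_j$ are rational, then $h(\mathbf X_1,\mathbf Z)=_{\mathscr L}h(\mathbf Y_1,\mathbf Z)$ for some $F\ne G$ with smooth, compactly supported densities.*

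PROOF. (a) Put $\sigma=F-G$ and $Q_m(\xi)=\int\langle x,\xi\rangle^m\sigma(dx)$. We must show that every $Q_m$ is zero. Let $\phi\ge0$ be continuous and nonzero, with compact support in $(0,\infty)$. Then $\Psi(y)=\phi(h(0,y))$ has compact support in $\mathbb R^k\setminus\{0\}$, and $\int\Psi>0$. Taking expectations of $\phi(h/t)$ and substituting $z=x+ty$, we get

$$\iint\Psi(y)\,t^{k+1}\rho(x+ty)\,dy\,\sigma(dx)=0,\qquad t>0.\tag{9}$$

For a multi-index $n\in\{0,1,\dots\}^k$, the function $\rho_n(z)=|z|^{-k-1}\zeta(z)^n$ is homogeneous of degree $-k-1-\langle n,\alpha\rangle$. Expanding (8) in a geometric series gives constants $c_n>0$ such that, for every integer $M\ge1$,

$$\rho(z)=\sum_{\langle n,\alpha\rangle<M}c_n\rho_n(z)+O(|z|^{-k-1-M}),\qquad|z|\ge1 .$$

For large $t$, $|x|\le\sqrt t$ and $y$ in the support of $\Psi$, Taylor's formula then gives

$$t^{k+1}\rho(x+ty)=\sum_{\langle n,\alpha\rangle<M}\ \sum_{m<M}\frac{c_n}{m!}\,t^{-m-\langle n,\alpha\rangle}\langle x,\nabla\rangle^m\rho_n(y)+O\big(t^{-M}(1+|x|)^M\big).$$

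Since $\rho$ is bounded and $|\sigma|$ has all moments, the region $|x|>\sqrt t$ contributes $O(t^{-M})$ to the integral of either side against $\Psi(y)\,dy\,\sigma(dx)$. The exponents $m+\langle n,\alpha\rangle$ are distinct and $M$ is arbitrary. So (9) implies

$$\int\Psi\cdot Q_m(\nabla)\rho_n\,dy=0\qquad\text{for all }m\text{ and }n.\tag{10}$$

The map $\zeta$ is a diffeomorphism of $\mathbb R^k\setminus\{0\}$ onto itself. Its inverse is $z_j=\lambda^{1+\alpha_j}\zeta_j$, where $\lambda>0$ is the unique root of $\sum\lambda^{2\alpha_j}\zeta_j^2=1$. Polynomials are dense in $C^\infty(\mathbb R^k\setminus\{0\})$, and therefore so is the span of the $\rho_n$. By (10), the compactly supported distribution $Q_m(-\nabla)\Psi$ is zero. Taking Fourier transforms gives $Q_m\widehat\Psi\equiv0$. As $\widehat\Psi(0)>0$, the polynomial $Q_m$ vanishes identically.

(b) Now $\rho$ is semialgebraic, and $\mathbf Z$ is the projection of a uniform point in $\{(z,s):0<s<\rho(z)\}$. So its law is algebraically generated, and Theorem 2 gives some $L\varphi\ne0$ with $D(L\varphi,\rho)=0$. Add a small multiple of $L\varphi$ to a smooth, compactly supported density that is positive on the support of $\varphi$. □

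REMARK 4. No reference distribution works for all pairs $F,G$. If $\mathbf Z'$ is an independent copy of $\mathbf Z$ and $a\ne0$, then $\mathbf Z'+a$ and $\mathbf Z'-a$ have different laws, but their comparisons with $\mathbf Z$ have the same law. Some restriction such as the moment condition in part (a) is thus unavoidable.

**3. Applications.** Maa, Pearl and Bartoszyński proposed comparing two simulated queueing systems through their first $k$ departure times. One takes the $\ell_1$ distance and applies a three-sample test to $n$ independent copies of each of the three comparisons. Let $G$ describe a single-server, first-come first-served queue with independent gamma interarrival and service times. Departure times are built from sums and maxima, so $G$ is algebraically generated, and it has a density $g$.

For $k\ge2$, take $\sigma\ne0$ from Theorem 2, and let $F_\varepsilon$ have density $g+\varepsilon\sigma$, with $0<\varepsilon\le1$. Then

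$$D(F_\varepsilon,G)=D(G,G),\qquad D(F_\varepsilon,F_\varepsilon)=D(G,G)+\varepsilon^2D(\sigma,\sigma),\qquad|D(\sigma,\sigma)|\le D(G,G).$$

The chi-squared divergence of the $3n$ distances from their null law is therefore at most $(1+\varepsilon^4)^n-1$. Every test based on them has power minus size tending to zero when $\varepsilon=o(n^{-1/4})$. In contrast, the sample mean of $\sigma(\mathbf X_i)$ detects $F_\varepsilon$ as soon as $\varepsilon\sqrt n\to\infty$. The same loss occurs for every density and every symmetric $h$ covered by Theorem 2. The bound concerns independent pairs, and does not apply to statistics that use all pairs of observations.

Theorem 4 gives a reduction with one number per observation. Take $\alpha_j$ to be the square root of the $j$th prime, and replace each observation in both samples by its distance, in any norm, to a fresh copy of $\mathbf Z$. This produces two independent univariate samples with continuous distributions, so the ordinary Kolmogorov–Smirnov test is exactly distribution-free. It is consistent against every pair $F\ne G$ with finite moment generating functions near the origin. The proof draws its information from the far tail of the distances, and we make no claim about power at moderate sample sizes.

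## REFERENCES

BERNSTEIN, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* **6** 273–285.

BETKEN, A., MARJANOVIC, A. and PROKSCH, K. (2025). Extending characterizations of multivariate laws via distance distributions. arXiv:2511.04870.

BOCHNAK, J., COSTE, M. and ROY, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

BOUTIN, M. and KEMPER, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. in Appl. Math.* **32** 709–735.

BOUTIN, M., KING, K. and WALTHER, U. (2021). The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples. arXiv:2111.10834.

LE, D., BARILETTO, N., RINALDO, A. and HO, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

MAA, J.-F., PEARL, D. K. and BARTOSZYŃSKI, R. (1996). Reducing multidimensional two-sample data to one-dimensional interpoint comparisons. *Ann. Statist.* **24** 1069–1074.

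MONTERO-MANSO, P. and VILAR, J. A. (2019). Two-sample homogeneity testing: A procedure based on comparing distributions of interpoint distances. *Stat. Anal. Data Min.* **12** 234–252.

OAKU, T. (2013). Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *J. Symbolic Comput.* **50** 1–27.

PREISS, D. and TIŠER, J. (1991). Measures in Banach spaces are determined by their values on balls. *Mathematika* **38** 391–397.

ROSENBLUM, M. and ROVNYAK, J. (1994). *Topics in Hardy Classes and Univalent Functions*. Birkhäuser, Basel.

ZEILBERGER, D. (1990). A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* **32** 321–368.
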